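# A Sharp Theory for Client Sampling in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for federated averaging (FedAvg) describe how client sampling can slow down training, but they do not identify the best way to sample. We address this question for arbitrary client importances $p_i$. First, we give matching upper and lower bounds for every unbiased scheme drawn independently at each round, whatever its covariance, and for schemes correlated over blocks of rounds. Second, we construct an unbiased, data agnostic scheme, Halving sampling, and prove that it is optimal up to constants in the error and a factor two in the number of sampled clients. The lower bound covers every selection rule whose steps do not exceed the inverse smoothness constant, including rules that know the data. With $m$ clients per round and $T$ rounds, the cost of heterogeneity falls from $(mT)^{-1/2}$ to at most $(\sum_i p_i^{2/3})(mT)^{-2/3}$. For power-law importances we obtain the optimal exponent of $T$, uniformly in the number of clients.

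## 1 Introduction

In federated learning (FL), a server trains a model on data that remain with $n$ clients. In each round of FedAvg (McMahan et al., 2017), a few clients run $K$ steps of stochastic gradient descent (SGD) from the current model, and the server combines their updates. When the clients' data differ, the choice of participants creates an error that more local work cannot remove.

Fraboni et al. (2021b) bound this error through the variance and covariance of the aggregation weights. Their theorem concerns unbiased schemes, drawn independently at each round, whose covariances have the form $-\alpha p_ip_j$. It gives a heterogeneity term of order $(mT)^{-1/2}$ and supports Multinomial Distribution (MD) sampling as the default. The same order appears for Uniform sampling (Karimireddy et al., 2020), recently without a dissimilarity assumption (Wang et al., 2026).

Later work allows dependence between rounds (Wang and Ji, 2022; Cho et al., 2023; Malinovsky et al., 2023). Passing through the clients without replacement can improve the exponent of $T$, but the resulting guarantees deteriorate with $n$. These analyses do not determine how often clients of unequal importance should be visited, or whether another rule could do better.

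The main contribution of this work is the optimal rate of FedAvg over client selection rules, with a scheme attaining it (Theorem 2). Important clients should be visited at evenly spaced rounds, with frequency growing like $p_i^{2/3}$. The result rests on a two-sided version of the theorem of Fraboni et al. (2021b), which needs neither their covariance assumption nor independence between consecutive rounds (Theorem 1).

Section 2 defines the sampling schemes. Section 3 states the guarantees, and Section 4 evaluates them on two importance profiles. All proofs are in the appendices.

## 2 Background

### 2.1 Aggregating local updates

The objective is $f=\sum_{i=1}^n p_if_i$, with $p_1\ge\dots\ge p_n>0$ and $\sum_ip_i=1$. We set $p_i=0$ for $i>n$ and $\delta_k=\sum_{i>k}p_i$. All norms are Euclidean.

At round $t$, client $i$ obtains $\theta_i^{t+1}$ from $\theta^t$ by $K$ SGD steps of size $\eta_l$. The server sets

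$$\theta^{t+1}=\theta^t+\eta_g\sum_{i=1}^n\omega_i^t(\theta_i^{t+1}-\theta^t),\tag{1}$$

where $\omega_i^t\ge0$, and client $i$ participates when $\omega_i^t>0$. We write

$$W_t=\sum_i\omega_i^t,\qquad \lambda=\eta_g\eta_lKL,$$

where $L$ is the smoothness constant of Assumption 2 below.

### 2.2 Unbiased client samplings with memory

**Definition 1 (Unbiased Sampling).** The weights are unbiased if $\mathbb E\,\omega^t=p$ for every $t$.

**Assumption 1 (Independent Blocks).** The weights are independent of the losses and of the gradient noise, and successive blocks of $P$ rounds are i.i.d. If $P=1$, we require $w^2:=\mathbb EW_0^2<\infty$ and set $\bar W=1$. If $P>1$, we require $W_t\le\bar W$ almost surely and set $w=\bar W$.

Let $\mathcal B$ be the set of families $b=(b_1,\dots,b_n)$ of vectors with $\|b_i\|\le1$ and $\sum_ip_ib_i=0$. Vectors in $\mathbb R^n$ suffice. The sampling error accumulated over $j$ rounds is $D_j(b)=\sum_{t<j}\sum_i\omega_i^tb_i$. We summarize a scheme by three numbers:

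$$\nu=\frac1P\sum_{t<P}\mathbb E\|\omega^t\|^2,\qquad \Gamma_0=\max_{b\in\mathcal B}\frac{\mathbb E\|D_P(b)\|^2}{P},\qquad \Gamma_1=\max_{b\in\mathcal B}\frac1P\sum_{j<P}\mathbb E\|D_j(b)\|^2 .$$

Here $\Gamma_0$ measures the error left at the end of a block, and $\Gamma_1$ the error carried within it.

**MD sampling** draws $m$ clients independently from $p$ and gives each draw weight $1/m$.

**Uniform sampling** draws $m$ distinct clients uniformly and gives them weights $np_i/m$.

**Halving sampling** is the new scheme. It takes a power of two $P$, an integer $m'$, and frequencies $q_i\in\{1,\frac12,\frac14,\dots\}$ with $\sum_iq_i\le m'$. Each block is generated independently as follows.

1. Let $N=\max\{P,\max_i1/q_i\}$. List the clients by nonincreasing $q_i$, giving client $i$ exactly $Nq_i$ consecutive tickets. Append blank tickets to reach length $m'N$, and assign this list to the rounds $[0,N)$.
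2. Pair the first ticket with the second, the third with the fourth, and so on. For each pair, an independent fair coin sends one ticket to each half of the interval. Repeat within each half, preserving the order, until every round holds $m'$ tickets.
3. Keep the first $P$ rounds. A client holding a ticket at a round receives weight $p_i/q_i$.

Table 1 gives the statistics of these schemes (Appendix A), with

$$V=\sum_{i:\,q_i<1}p_i^2\min\{q_i^{-2},\,3P/q_i\}.$$

| Sampling | $\nu$ | $\Gamma_0$ | $\Gamma_1$ |
|---|---|---|---|
| MD | $\frac1m+\frac{m-1}m\lVert p\rVert^2$ | $\le\frac1m$ | $0$ |
| Uniform | $\frac nm\lVert p\rVert^2$ | $\le\frac{n(n-m)}{m(n-1)}\lVert p\rVert^2$ | $0$ |
| Halving | $\sum_ip_i^2/q_i$ | $\le V/P$ | $\le V$ |

*Table 1: Sampling statistics. The MD and Uniform bounds are equalities when $p_1\le1/2$.*

### 2.3 Related sampling techniques

For equal importances and $m=K=1$, random reshuffling has a heterogeneity term of order $n^{1/3}T^{-2/3}$ (Mishchenko et al., 2020). Koloskova et al. (2024) bound SGD under arbitrary orderings through partial sums of sampling errors over windows. Our upper bound uses the same device as these papers and Wang and Ji (2022), which is to freeze the gradients at the start of a block.

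Cha et al. (2023) prove lower bounds on function values for arbitrary permutations with a constant step. The survey of Emmanouilidis (2027) lists no reshuffling-specific lower bound for smooth nonconvex stationarity. Our hard problems borrow unequal curvatures from Karimireddy et al. (2020), a piecewise quadratic loss from Glasgow et al. (2022), and orthogonal noise directions from Drori and Shamir (2020).

The ingredients of Halving sampling also have precedents. Pairing and flipping coins is standard in discrepancy theory (Matoušek, 1999) and is related to pivotal sampling (Deville and Tillé, 1998). Dyadic periods come from pinwheel scheduling (Holte et al., 1989), and Mishchenko et al. (2022) duplicate components before reshuffling. To our knowledge, the rate in Theorem 2 and its lower bound over selection rules are new, as is the scheme-by-scheme lower bound in Theorem 1.

## 3 Convergence Guarantees

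### 3.1 FL convergence for a given client sampling

We keep the assumptions on the losses made by Fraboni et al. (2021b).

**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$.

**Assumption 3 (Bounded Dissimilarity).** For all $i$ and $\theta$, $\|\nabla f_i(\theta)\|^2\le\beta^2\|\nabla f(\theta)\|^2+\kappa^2$, where $\beta\ge1$.

**Assumption 4 (Gradient Noise).** Given the past, each stochastic gradient is unbiased with variance at most $\sigma^2$. Clients draw their batches independently.

Assumption 3 is equivalent to their condition over all convex combinations of clients. We also keep their criterion, and study its worst case

$$\mathcal E=\sup\ \frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2$$

over all problems, in any dimension, satisfying Assumptions 2–4.

**Theorem 1 (FL convergence).** *Consider an unbiased scheme satisfying Assumption 1, and let*

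$$F=\frac{\lambda\nu\sigma^2}{K}+(\lambda\Gamma_0+\lambda^2\Gamma_1)\kappa^2+\eta_l^2L^2(K-1)(\sigma^2+K\kappa^2).$$

*There are $c,C>0$ depending only on $\bar W$, and hence absolute when $P=1$, such that:*

*(a) If $T\ge P$ and $\lambda Pw^2+\beta^2(\lambda\Gamma_0+\lambda^2\Gamma_1+\eta_l^2K^2L^2)\le c$, then*

$$\mathcal E\le C\Big(\frac{L\Delta}{\lambda T}+F\Big).$$

*(b) If $\beta^2\ge2$, $p_1\le\frac23$, $\eta_lKL\le\frac12$, $\lambda P\le\frac12$ and $\lambda T\ge1$, then*

$$\mathcal E\ge c\Big(\frac{L\Delta}{\lambda T}+F\Big).$$

The setting of Fraboni et al. (2021b) is $P=1$ with $\operatorname{Cov}(\omega_i,\omega_j)=-\alpha p_ip_j$ for $i\ne j$ and $\alpha\ge0$. Their bound uses $\gamma=\sum_i\operatorname{Var}\omega_i+\alpha\|p\|^2$. In that setting $\Gamma_1=0$ and $\Gamma_0\le\gamma$ (Proposition 1). Part (a) thus recovers their theorem and removes its term $\eta_g\eta_l\gamma(K-1)\sigma^2$. Part (b) shows that each remaining term is necessary for each scheme.

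### 3.2 FL convergence for the best client sampling

**Definition 2 (Selection Rule).** A selection rule with $m$ clients is any way of choosing weights $\omega^t\ge0$ with at most $m$ nonzero entries. It may depend on the losses, on the past, and on the current local updates of all clients. It is *stable* if $\eta_lKL\le\frac12$ and $\lambda W_t\le1$ for all $t$.

Stability says that the effective step of a round is at most $1/L$. Since $W_t$ may vary, scheduled or adaptive server learning rates are covered as biased rules.

For $k\in\{0,m\}$ and integers $s\ge m$, define

$$\Phi_k(s)=\frac1{s^2}\Big(\sum_{k<i\le s}p_i^{2/3}\Big)^3+\frac{\delta_s^2}{s},$$

$$R_k=\min_{s\ge m}\Big\{\frac{sL\Delta}{mT}+\kappa^2\Phi_k(s)\Big\}+\sigma\sqrt{\Big(\frac1m+\|p\|^2\Big)\frac{L\Delta}{KT}}.\tag{2}$$

**Theorem 2 (Optimal client sampling).** *There are absolute constants $c,C>0$ such that, for all $p,m,K,T$:*

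*(a) Let $k\in\{0,m\}$ and $R_k\le L\Delta/2$. Halving sampling with at most $m+k$ clients per round, suitable frequencies and constant learning rates is unbiased and stable, and satisfies $\mathcal E\le C\beta^2R_k$.*

*(b) Let $\beta^2\ge2$. Every stable unbiased selection rule with $m$ clients satisfies $\mathcal E\ge c\min\{L\Delta,R_m\}$. For biased stable rules, the same holds with $\|p\|^2$ deleted from (2).*

For fixed $\beta^2\ge2$, the choice $k=m$ matches the lower bound for every $p$, using $2m$ clients. The choice $k=0$ uses $m$ clients and matches it whenever $R_0$ and $R_m$ have the same order, as in both examples of Section 4. The restriction $R_k\le L\Delta/2$ only excludes accuracies that $\theta^0$ already has up to a constant, since $\|\nabla f(\theta^0)\|^2\le2L\Delta$.

The scheme in (a) is explicit. Let $s$ attain the minimum in (2), let $Z=\sum_{k<i\le s}p_i^{2/3}$, and let $P$ be the power of two in $[s/m,2s/m)$. Take $m'=m+k$, and let $q_i$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ not exceeding

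$$\tilde q_i=\begin{cases}1,& i\le k,\\ \frac m3\big(p_i+p_i^{2/3}/Z\big),& k<i\le s,\\ \frac m3\,p_i/\delta_s,& i>s.\end{cases}\tag{3}$$

### 3.3 Application to current sampling schemes

**Corollary 1.** *(i) The minimum in (2) is at most an absolute constant times*

$$\frac{L\Delta}T+\min\Big\{\kappa\sqrt{\frac{L\Delta}{mT}},\ \Big(\sum_ip_i^{2/3}\Big)\Big(\frac{\kappa L\Delta}{mT}\Big)^{2/3}\Big\}.$$

*(ii) Let $\beta^2\ge2$, $T\ge2$ and $\eta_lKL\le\frac12$. For every $\eta_g$, every unbiased scheme satisfying Assumption 1 with $P=1$ and using at most $m$ clients has*

$$\mathcal E\ge c\min\Big\{L\Delta,\ \delta_m\kappa\sqrt{\frac{L\Delta}{mT}}\Big\}.$$

Part (ii) applies to MD, Uniform and Clustered sampling (Fraboni et al., 2021a). Unless $m$ clients hold nearly all the importance, no design of the covariance within a round improves the worst-case heterogeneity term of MD sampling by more than a constant. Any larger gain requires dependence between rounds.

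## 4 Rates for Two Importance Profiles

We take $\sigma=0$ and fix $\beta^2\ge2$. The same conclusions hold when $K$ is large enough for the noise term in (2) to be negligible.

**Equal importance** [$p_i=1/n$, $n\ge2m$]. For both values of $k$, we have $\Phi_k(s)\asymp\min\{1/s,n/s^2\}$. The upper bound is (15) below. The lower bound comes from the second term of $\Phi_k$ when $s\le3n/4$, and from the first otherwise. Whenever it is below a small constant times $L\Delta$, the optimal error with $m$ clients therefore has order

$$\frac{L\Delta}T+\min\Big\{\kappa\sqrt{\frac{L\Delta}{mT}},\ n^{1/3}\Big(\frac{\kappa L\Delta}{mT}\Big)^{2/3}\Big\}.$$

The two branches are the familiar rates of independent sampling and reshuffling. The new conclusion is that no stable rule beats their minimum, even with knowledge of the data.

**Power-law importance** [$p_i\propto i^{-\rho}$, $\rho>1$]. Fix $\rho,m,L,\Delta$ and $\kappa>0$, and let $T\to\infty$ with $n\ge2mT$. For $m<s\le mT$, comparison with integrals gives $\delta_s\asymp s^{1-\rho}$ and the values of $\Phi_k$ in Table 2. Minimizing $s/T+\Phi_k(s)$ gives the last column.

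| Exponent | $\Phi_k(s)$ | Best scheme with $P=1$ | Halving sampling, and best stable rule |
|---|---|---|---|
| $1<\rho<3/2$ | $s^{1-2\rho}$ | $T^{-1/2}$ | $T^{-1+1/(2\rho)}$ |
| $\rho=3/2$ | $s^{-2}\log^3s$ | $T^{-1/2}$ | $T^{-2/3}\log T$ |
| $\rho>3/2$ | $s^{-2}$ | $T^{-1/2}$ | $T^{-2/3}$ |

*Table 2: Exact orders of $\Phi_k$ and of $\mathcal E$ with $m$ clients per round.*

In this regime training ends before a single pass through the clients, so the reshuffling guarantees do not tend to zero.

## 5 Conclusion

Three statistics determine the worst-case behavior of FedAvg under an unbiased block scheme. Optimizing them leads to Halving sampling, which improves polynomially on independent sampling for skewed importances. No stable selection rule improves on it beyond the factors stated in Theorem 2.

The lower bounds concern recursion (1), the error averaged over all rounds, and unrestricted dimension. They do not apply to a selected iterate, or to algorithms with control variates or amplified updates (Karimireddy et al., 2020; Wang and Ji, 2022), which can be faster. Halving sampling needs clients to be available when scheduled, and its tuning uses the problem constants. The sharp dependence on $\beta$, and the removal of the factor two in cohort size for every $p$, remain open.

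## Appendix A. Statistics of the Sampling Schemes

### A.1 Schemes with independent rounds

Write $\mathbf 1_i$ for the $i$-th basis vector of $\mathbb R^n$. The family $b_i^*=(\mathbf 1_i-p)/\sqrt2$ belongs to $\mathcal B$.

**Proposition 1.** *Consider an unbiased scheme with $P=1$.*

*(i) If $\operatorname{Cov}(\omega_i,\omega_j)=-\alpha p_ip_j$ for $i\neq j$, with $\alpha\ge0$, then $\Gamma_0\le\gamma$. Equality holds when $p_1\le\frac12$.*

*(ii) If at most $m$ clients participate, then $\Gamma_0\ge\delta_m^2/(2m)$.*

*Proof.* (i) Since $\sum_ip_ib_i=0$, expanding the square gives

$$\mathbb E\|D_1(b)\|^2=\sum_i(\operatorname{Var}\omega_i+\alpha p_i^2)\|b_i\|^2\le\gamma.$$

If $p_1\le\frac12$, there is a closed planar polygon, possibly degenerate, with side lengths $p_i$. Its unit directions attain equality.

(ii) We have $\sqrt2D_1(b^*)=\omega^0-W_0p$. The coordinates of this vector on the participants sum to at least $W_0\delta_m$, so its squared norm is at least $W_0^2\delta_m^2/m$. Finally, $\mathbb EW_0^2\ge1$. ∎

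MD sampling has $\operatorname{Var}\omega_i=p_i(1-p_i)/m$ and $\alpha=1/m$. Uniform sampling has $\operatorname{Var}\omega_i=(n/m-1)p_i^2$ and $\alpha=\frac{n-m}{m(n-1)}$ (Fraboni et al., 2021b, Table 1). This gives the first two rows of our Table 1.

Under (i), $w^2=1-\alpha+\gamma$. The step-size conditions of Fraboni et al. (2021b) bound $\lambda(1-\alpha)$, $\lambda\gamma\beta^2$ and $\beta\eta_lKL$ by constants. They therefore imply the condition of Theorem 1(a) up to an absolute factor.

### A.2 Halving sampling

**Proposition 2.** *Halving sampling is unbiased, has $\nu=\sum_ip_i^2/q_i$, and satisfies $\mathbb E\|D_j(b)\|^2\le V$ for all $j\le P$ and $b\in\mathcal B$.*

*Proof.* In the list of an interval of length $\ell$, the clients with $\ell q_i\ge1$ come first, each with $\ell q_i$ consecutive tickets. Every other client has at most one ticket. This follows by induction: clients with $\ell q_i\ge2$ come first and have even counts, so each is paired only with itself.

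Each ticket reaches a given interval of length $\ell$ with probability $\ell/N$. A client with $\ell q_i\le1$ is thus present with probability $\ell q_i$. Taking $\ell=1$ proves the first two claims.

Give a ticket of client $i$ the value $p_ib_i/q_i$, and a blank the value $0$. Let $S(I)$ be the total value in interval $I$, so that $S([0,N))=0$. The two halves of $I$ have totals $S(I)/2\pm M_I$. Here $M_I$ is the sum, over pairs with values $v,v'$, of $(v-v')/2$ times an independent random sign. Pairs from the same client contribute nothing, so

$$\mathbb E\|M_I\|^2\le\frac12\sum_{i:\,\ell q_i\le1}\ell q_i\,\frac{p_i^2}{q_i^2}.$$

Unrolling the recursion, $M_I$ contributes $2M_I/\ell$ to each round in the left half of $I$, and $-2M_I/\ell$ to each round in the right half. Its coefficient in $D_j(b)$ therefore lies in $[0,\min\{1,2P/\ell\}]$, and is nonzero for at most one interval of each length. The $M_I$ of different lengths are martingale differences. Hence

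$$\mathbb E\|D_j(b)\|^2\le\frac12\sum_i\frac{p_i^2}{q_i}\sum_{\substack{\ell=2,4,\dots\\ \ell\le1/q_i}}\ell\min\{1,2P/\ell\}^2 .$$

The inner sum is empty if $q_i=1$, and is at most $\min\{2/q_i,6P\}$ otherwise. ∎

## Appendix B. FL Convergence

Section B.1 introduces the quadratic problem used in the lower bounds, and Section B.2 proves three lemmas about it. The theorems and the corollary follow in Sections B.3 to B.5.

### B.1 Notations

Throughout, $\eta_lKL\le\frac12$, $h=\lambda/L$ and $T'=\lfloor(T-1)/2\rfloor$. The constants $c,C$ may change from line to line. For $0\le\mu\le L$, let

$$\varphi(\mu)=\frac1K\sum_{k<K}(1-\eta_l\mu)^k\in[\tfrac12,1].$$

On a quadratic of curvature $\mu$, $K$ exact local steps move the model by $-\eta_lK\varphi(\mu)$ times the initial gradient.

**The quadratic problem.** Given $\Lambda_0\ge1$ and $b\in\mathcal B$, define on $\mathbb R\times\mathbb R^n\times\mathbb R^d$

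$$f_i(z,x,y)=\frac{Lz^2}{16\Lambda_0}+\frac L4\big(\|x\|^2+\|y\|^2\big)-\frac\kappa{\sqrt2}\langle b_i,x\rangle .$$

Start from $x=y=0$ and $z=z_0=\sqrt{16\Lambda_0\Delta/L}$. The gradient noise is $\sigma$ times a uniformly random signed basis vector of the $y$-space. Assumptions 2–4 hold with $\beta^2=2$. Set

$$a^t=\tfrac12\lambda\varphi(L/2)\,\omega^t,\qquad A_t=\sum_ia_i^t\in\Big[\frac{\lambda W_t}4,\frac{\lambda W_t}2\Big],\qquad\Lambda=\sum_{t<T'}A_t .$$

The $(x,y)$-part $g^t$ of $\nabla f(\theta^t)$ satisfies $g^0=0$ and

$$g^{t+1}=(1-A_t)g^t+Y_t,\qquad Y_t=\sum_ia_i^t\big(\kappa b_i/\sqrt2,\ \zeta_i^t\big).\tag{4}$$

Here $-\zeta_i^t$ is a fixed convex combination of the $K$ noise vectors of client $i$ at round $t$. In particular, $\mathbb E\|\zeta_i^t\|^2\ge\sigma^2/K$.

### B.2 Useful Lemmas

All three lemmas hold along each trajectory, which is why they apply to arbitrary selection rules. The first says that small total steps leave the objective unoptimized.

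**Lemma 1.** *If $\Lambda\le\Lambda_0$, then $\frac1T\sum_{t<T}\|\nabla f(\theta^t)\|^2\ge L\Delta/(32\Lambda_0)$. Consequently, unbiased weights satisfy*

$$\mathcal E\ge cL\Delta/\max\{1,\lambda T\}.\tag{5}$$

*Proof.* Round $t$ multiplies $z$ by $1-\epsilon_t$, where $0\le\epsilon_t\le\lambda W_t/(8\Lambda_0)\le A_t/(2\Lambda_0)$. Thus $z_t\ge z_0/2$ for all $t\le T'$. At these $T'+1\ge T/2$ rounds, the squared gradient is at least $L\Delta/(16\Lambda_0)$.

For unbiased weights, $\mathbb E\Lambda\le\lambda T/4$. Take $\Lambda_0=\max\{1,\lambda T\}$ and apply Markov's inequality. ∎

The next lemma is the main step. It says that large total steps, taken with few clients at a time, cannot keep the clients in the proportions $p$.

**Lemma 2.** *Let the vectors $a^t\ge0$ have at most $m$ nonzero entries and sums $A_t\le\frac12$. Define $u^0=p$, $u^{t+1}=(1-A_t)u^t+a^t$ and $e_t=\|u^t-p\|^2$. If $s\ge m$ is an integer and $\Lambda\ge6\lceil3mT/s\rceil$, then*

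$$\sum_{t<T}e_t\ge cT\,\Phi_m(s).$$

*Proof.* Each $u^t$ is a probability vector. Define the clock $\chi_t=-\sum_{r<t}\log(1-A_r)$, whose increments lie in $[A_r,1)$. For negative times, put $u^t=p$, $a^t=0$ and $\chi_t=0$. Write $Z_k=\sum_{m<i\le k}p_i^{2/3}$.

Let $J=\lceil3mT/s\rceil$. For $0\le j\le3J$, let $t_j$ be the first $t\ge0$ with $\chi_t\ge2j$. Then $t_{3J}\le T'$ and $\chi_{t_j}\in[2j,2j+1)$. We call $[t_{j-1},t_j]$ a *stretch*, and write $\ell_j=t_j-t_{j-1}$.

**Step 1: short stretches.** We show that, for every integer $k$,

$$\sum_{t<T}e_t\ge c\,\frac{\delta_k^2}m\,\#\{j:3m\ell_j\le k\}.\tag{6}$$

Assume $\delta_k>0$ and $3m\ell_j\le k$. Take integers $t\in(t_{j-1}-\ell_j,t_{j-1}]$ and $t'\in[t_j,t_j+\ell_j)$, and note that $t'<T$. The set $S$ of clients participating in rounds $t,\dots,t'-1$ has at most $3m\ell_j\le k$ elements.

Put $\varpi=\exp(\chi_t-\chi_{t'})\le\frac12$. The vector $(u^{t'}-p)-\varpi(u^t-p)$ has zero sum, and equals $-(1-\varpi)p_i$ at each $i\notin S$. Its coordinates in $S$ therefore sum to at least $\delta_k/2$, which gives

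$$\sqrt{e_t}+\sqrt{e_{t'}}\ge\frac{\delta_k}{2\sqrt{3m\ell_j}}.$$

This holds for all such pairs $(t,t')$. Hence $e_t\ge\delta_k^2/(48m\ell_j)$ throughout one of the two ranges. Call that range $I_j$. It has $\ell_j$ points and lies in $[0,T)$, because $e_t=0$ at negative times.

If $t\in I_j$, stretch $j$ lies in $[t-2\ell_j,t+2\ell_j]$. Stretches have disjoint interiors, so for each $r$ at most eight indices $j$ satisfy both $t\in I_j$ and $2^r\le\ell_j<2^{r+1}$. Therefore

$$\sum_{j:\,t\in I_j}\frac1{\ell_j}\le32\max_{j:\,t\in I_j}\frac1{\ell_j}\le\frac{Cm\,e_t}{\delta_k^2}.$$

Summing over $t$ proves (6).

**Step 2: long stretches.** Let $m<k\le n$, and consider three consecutive stretches, each with $3m\ell_j\ge k$. Let $\ell$ be their total length, and $E$ the sum of $e_t$ over their union. We show that

$$E\ge c\,Z_k^3/(m^2\ell).\tag{7}$$

Let $t_-$ and $t_+$ minimize $e_t$ on the first and third stretch. Then $ke_{t_\pm}\le3mE$ and $1\le\chi_{t_+}-\chi_{t_-}\le7$.

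A *gap* of client $i\le k$ is a maximal interval $G=[t,t']\subseteq[t_-,t_+]$, with integer endpoints $t<t'$, such that $i$ is absent from rounds $t,\dots,t'-1$. Write $p_G=p_i$ and $|G|=\chi_{t'}-\chi_t$. In every round, the absent clients among $1,\dots,k$ have $\sum p_i^{2/3}\ge Z_k$. Thus

$$\sum_Gp_G^{2/3}|G|\ge Z_k.\tag{8}$$

On $[\chi_t,\chi_{t'}]$, define $\psi_G(\chi)=u_i^t\exp(\chi_t-\chi)-p_i$. This function is monotone, and equals $u_i^r-p_i$ at $\chi_r$ for every $r\in G$. Its slope is at most $-p_G/2$ wherever $|\psi_G|\le p_G/2$. Since $|G|\le7$, the set where $|\psi_G|\le p_G|G|/14$ has length at most $2|G|/7$. Hence

$$\int\psi_G^2\,d\chi\ge p_G^2|G|^3/300.\tag{9}$$

By (8), (9) and monotonicity, $E>0$. Put $\bar e=E/\ell$, and give the gap $G=[t,t']$ the level $\vartheta_G=\bar e+e_t+e_{t'}$.

At most $k$ gaps start at $t_-$, and at most $m$ start at any other time. The same holds for right endpoints and $t_+$. In particular there are at most $k+m\ell\le2m\ell$ gaps, and

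$$\sum_G\vartheta_G\le2mE+2(3mE+mE)=10mE.\tag{10}$$

Fix a round $r\in[t_-,t_+)$, a point $\chi\in(\chi_r,\chi_{r+1})$ and a number $\vartheta>0$. Consider the gaps that contain $[r,r+1]$ and have level at most $\vartheta$. They belong to distinct clients. If there are any, let $t$ be their latest left endpoint and $t'$ their earliest right endpoint. Both times lie in all these gaps, and $e_t,e_{t'}\le\vartheta$. By monotonicity,

$$\sum_{G\supseteq[r,r+1],\ \vartheta_G\le\vartheta}\psi_G(\chi)^2\le e_t+e_{t'}\le2\vartheta .$$

Using $\vartheta_G^{-2}=\int_{\vartheta_G}^\infty2\vartheta^{-3}d\vartheta$ and $\vartheta_G\ge\bar e$, we obtain $\sum_{G\supseteq[r,r+1]}\psi_G(\chi)^2/\vartheta_G^2\le4/\bar e$. Integrating over $\chi$ and applying (9) gives $\sum_Gp_G^2|G|^3/\vartheta_G^2\le C/\bar e$.

Hölder's inequality, with (8) and (10), now yields

$$Z_k^3\le\Big(\sum_G\frac{p_G^2|G|^3}{\vartheta_G^2}\Big)\Big(\sum_G\vartheta_G\Big)^2\le Cm^2\ell E,$$

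which is (7).

**Step 3: combining the two cases.** Group the stretches into $J$ consecutive triples. Their total length is at most $T/2$, so at least $J/2$ triples have length at most $T/J\le s/(3m)$. We keep only these. Equation (6) with $k=s$ gives

$$\sum_{t<T}e_t\ge cJ\delta_s^2/m\ge cT\delta_s^2/s.$$

If $Z_s>0$, let $k$ be the smallest integer with $Z_k\ge Z_s/2$. By Hölder's inequality,

$$Z_s/2\le\sum_{k\le i\le s}p_i^{2/3}\le\delta_{k-1}^{2/3}s^{1/3},$$

so $\delta_{k-1}^2\ge Z_s^3/(8s)$.

If at least half of the kept triples contain a stretch with $3m\ell_j\le k-1$, apply (6) with $k-1$. Otherwise, apply (7) to the triples containing no such stretch, noting that each time belongs to at most two triples. In both cases,

$$\sum_{t<T}e_t\ge cJZ_s^3/(ms)\ge cTZ_s^3/s^2 .$$

Averaging the two lower bounds of this step proves the lemma. ∎

The last lemma plays the same role for the gradient noise.

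**Lemma 3.** *Let $0\le A_t\le\frac12$, $v_0=0$ and $v_{t+1}\ge(1-A_t)^2v_t+\epsilon_t^2$, with $\epsilon_t\ge0$. Put $\bar v=\frac1T\sum_{t<T}v_t$. There is $t^*\in[T',T)$ such that*

$$\Big(\sum_{t<t^*}\epsilon_t\Big)^2\le4T\bar v\Big(1+2\sum_{t<t^*}A_t\Big).$$

*Proof.* The case $\bar v=0$ is immediate. Otherwise choose $t^*\in[T',T)$ with $v_{t^*}\le2\bar v$, which is possible because this range has at least $T/2$ points. The sequence $v_t'=v_t+\bar v$ satisfies the same recursive inequality. Since $1-x\le-\log x$,

$$\frac{\epsilon_t^2}{v'_{t+1}}\le1-\frac{(1-A_t)^2v'_t}{v'_{t+1}}\le\log\frac{v'_{t+1}}{v'_t}+4A_t .$$

Summing gives $\sum_{t<t^*}\epsilon_t^2/v'_{t+1}\le\log3+4\sum_{t<t^*}A_t$. We conclude by Cauchy–Schwarz, using $\sum_{t<t^*}v'_{t+1}\le2T\bar v$. ∎

### B.3 Proof of Theorem 1

#### Upper bound

Condition on the past at the start $\theta$ of a block, and write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. Let $\theta+x_j$ be the model after $j$ rounds of the block. Set

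$$G=\|\nabla f(\theta)\|,\qquad H^2=\beta^2G^2+\kappa^2,\qquad \bar x^2=\frac1P\sum_{j<P}|x_j|_2^2,$$

$$\varepsilon=2\eta_lL\big((K-1)H+\sigma\sqrt{K-1}\big).$$

There is $b\in\mathcal B$ with $\nabla f_i(\theta)=\nabla f(\theta)+2Hb_i$.

**Bounding the local drift.** For the analysis, let every client run its local steps. Write the update of client $i$ at round $j$ as $-\eta_lK(\nabla f_i(\theta)+\xi_i^j+r_i^j)$. Here $\xi_i^j$ averages the $K$ noise vectors, and $r_i^j$ averages the differences between the local gradients and $\nabla f_i(\theta)$.

Condition further on the weights and on $x_j$. Let $\varrho$ be the largest root mean square distance from $\theta+x_j$ among the local iterates $0,\dots,K-1$. Then

$$\varrho\le\eta_l(K-1)(H+L\|x_j\|+L\varrho)+\eta_l\sigma\sqrt{K-1}.$$

It follows that $L\varrho\le L\|x_j\|+\varepsilon$. The conditional root mean square of $r_i^j$ is therefore at most $2L\|x_j\|+\varepsilon$.

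**Bounding the motion in a block.** Let $\Xi_j=\sum_{t<j}\sum_i\omega_i^t\xi_i^t$ and $\Psi_j=\sum_{t<j}\sum_i\omega_i^tr_i^t$. Then

$$x_j=-h\Big[\Big(\sum_{t<j}W_t\Big)\nabla f(\theta)+2HD_j(b)+\Xi_j+\Psi_j\Big].\tag{11}$$

For $j\le P$, orthogonality of the noise terms and the drift bound give

$$|\Xi_j|_2^2\le\frac{P\nu\sigma^2}K,\qquad|\Psi_j|_2\le wP(2L\bar x+\varepsilon),\qquad\|\mathbb E\Psi_P\|\le\bar WP(2L\bar x+\varepsilon).$$

When $P=1$, the last two bounds use $\bar x=0$, $\mathbb EW_0^2=w^2$ and $\mathbb EW_0=1$. Define

$$Q=\lambda Pw^2G^2+(\lambda\Gamma_0+\lambda^2\Gamma_1)H^2+\lambda\nu\sigma^2/K+\varepsilon^2 .$$

Minkowski's inequality in (11) gives

$$L\bar x\le\lambda\Big[wPG+2H\sqrt{\Gamma_1}+\sigma\sqrt{P\nu/K}+wP(2L\bar x+\varepsilon)\Big].$$

Since $w\ge1$ and we may assume $\lambda Pw^2\le\frac14$, this implies $L^2\bar x^2\le CQ$. Equation (11) with $j=P$ then gives $L|x_P|_2^2\le ChPQ$.

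**Descent over a block.** Unbiasedness gives $\mathbb Ex_P=-h(P\nabla f(\theta)+\mathbb E\Psi_P)$. By smoothness and Young's inequality,

$$\mathbb Ef(\theta+x_P)-f(\theta)\le hP\big(-G^2+CG\sqrt Q+CQ\big)\le hP\big(-G^2/2+CQ\big).$$

With $c$ the constant in the step-size condition, we have $Q\le8cG^2+8F$. For $c$ small enough, the right side is thus at most $hP(-G^2/4+CF)$. Moreover,

$$\frac1P\sum_{j<P}\mathbb E\|\nabla f(\theta+x_j)\|^2\le2G^2+2L^2\bar x^2\le3G^2+CF .$$

Summing both inequalities over the first $\lceil T/P\rceil\le2T/P$ blocks proves (a).

#### Lower bound

It suffices to obtain each term on some problem. The term $L\Delta/(\lambda T)$ is (5). The hypotheses imply $T\ge2$.

**Sampling and noise terms, $P=1$.** Use the quadratic problem, and put $\bar g=\frac1T\sum_{t<T}\mathbb E\|g^t\|^2\le\mathcal E$. In (4), $g^t$ is centered and independent of $(A_t,Y_t)$, and $\mathbb E(1-A_t)^2\ge1-\lambda$. Hence

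$$\mathbb E\|g^{t+1}\|^2\ge(1-\lambda)\mathbb E\|g^t\|^2+\mathbb E\|Y_0\|^2 .$$

Summing gives $t\,\mathbb E\|Y_0\|^2\le\mathbb E\|g^t\|^2+\lambda T\bar g$ for $t<T$. Average over $t$, and choose $b$ attaining $\Gamma_0$. This yields

$$\bar g\ge\frac{\mathbb E\|Y_0\|^2}{8\lambda}\ge c\lambda\Big(\Gamma_0\kappa^2+\frac{\nu\sigma^2}K\Big).\tag{12}$$

The only conditions on $\lambda$ and $T$ used here are $T\ge2$ and $\lambda T\ge1$.

**Sampling and noise terms, $P>1$.** Let $\tau=P\lfloor1/(\lambda P)\rfloor$, so that $\tau\ge2P$ and $\frac1{2\lambda}\le\tau\le\frac1\lambda\le T$. Split the rounds into windows of length $\tau$. The complete windows cover at least $T/2$ rounds. For such a window starting at $t$, and $j<\tau$, equation (4) gives

$$g^t+S_j=g^{t+j}+\sum_{r=t}^{t+j-1}A_rg^r,\qquad S_j=\sum_{r=t}^{t+j-1}Y_r .$$

The sum $S_j$ is centered and independent of $g^t$, and $A_r\le\lambda\bar W$. Squaring and averaging over $j$ and over the windows gives $\frac1\tau\sum_{j<\tau}\mathbb E\|S_j\|^2\le4(1+\bar W^2)\bar g$.

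Write $j=vP+j'$ with $0\le j'<P$. Independence of the blocks gives

$$\mathbb E\|S_j\|^2\ge\frac{\lambda^2}{16}\Big[\frac{\kappa^2}2\Big(v\,\mathbb E\|D_P(b)\|^2+\mathbb E\|D_{j'}(b)\|^2\Big)+\frac{vP\nu\sigma^2}K\Big].$$

The average of $vP$ over $j<\tau$ is $(\tau-P)/2\ge1/(8\lambda)$. Choosing $b$ to attain $\Gamma_0$, and then $\Gamma_1$, gives the terms $\lambda\nu\sigma^2/K$, $\lambda\Gamma_0\kappa^2$ and $\lambda^2\Gamma_1\kappa^2$.

**Drift terms.** Let $K\ge2$. Consider any one-dimensional problem with convex $L$-smooth losses, additive noise, $\theta^0=0$ and $|f'(\theta)|\ge L|\theta|/2$. Let $hU_t$ be the server update that the weights and noise of round $t$ would produce from the point $0$. Its mean $hB$ does not depend on $t$.

Local steps with the same noise are nonexpansive, so $|\theta^{t+1}-\theta^t-hU_t|\le\lambda W_t|\theta^t|$. Also $\mathbb E[W_t|\theta^t|]\le\bar W\mathbb E|\theta^t|$, by independence when $P=1$ and by boundedness otherwise. Thus

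$$ht|B|\le\mathbb E|\theta^t|+\lambda\bar W\sum_{r<T}\mathbb E|\theta^r|.$$

Averaging over $t<T$ and applying Jensen's inequality gives $\mathcal E\ge B^2/(256\bar W^2)$, provided the problem satisfies Assumptions 2–4. We use two such problems.

*Heterogeneity.* Since $p_1\le\frac23$, some set $S$ of clients has mass $\bar p\in[\frac13,\frac23]$. Without noise, take

$$f_i(\theta)=\frac{\mu_i}2\theta^2-\frac\kappa2(\mathbb I(i\in S)-\bar p)\,\theta,$$

where $\mu_i=L$ on $S$ and $\mu_i=3L/4$ elsewhere. Then $|f_i'|\le\frac65|f'|+\frac\kappa2$, which implies Assumption 3 with $\beta^2=2$. Since $-\varphi'\ge\eta_l(K-1)/4$ on $[0,L]$,

$$|B|=\frac\kappa2\bar p(1-\bar p)\big(\varphi(3L/4)-\varphi(L)\big)\ge\frac{\kappa\eta_lL(K-1)}{144}.$$

*Noise.* Give all clients the derivative $f'(\theta)=L(3\theta+|\theta|)/4$ and $\mathcal N(0,\sigma^2)$ noise. The local iterates $y_k$ started from $0$ satisfy $\mathbb Ey_k^2\le k\eta_l^2\sigma^2$. Comparing $y_k$ with its accumulated noise gives

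$$\mathbb E|y_k|\ge\eta_l\sigma\sqrt k\big(\sqrt{2/\pi}-\eta_lKL\big)\ge\eta_l\sigma\sqrt k/4 .$$

Moreover, $\mathbb Ey_{k+1}=(1-\frac34\eta_lL)\mathbb Ey_k-\frac14\eta_lL\,\mathbb E|y_k|$. Using $\sum_{k<K}\sqrt k\ge K\sqrt{K-1}/2$, we get

$$|B|=\frac{|\mathbb Ey_K|}{\eta_lK}\ge\frac L{8K}\sum_{k<K}\mathbb E|y_k|\ge\frac{\eta_lL\sigma\sqrt{K-1}}{64}.$$

As $K(K-1)\le2(K-1)^2$, these two problems give the last term of $F$. ∎

### B.4 Proof of Theorem 2

#### Upper bound

Use the scheme defined by (3). We have $\sum_iq_i\le m+k$. The condition $R_k\le L\Delta/2$ gives $s\le mT/2$, and hence $P\le T$.

If $q_i=1$, client $i$ has weight $p_i$. If $q_i<1$, then $q_i\ge\tilde q_i/2$ and its weight is at most $6/m$. Put $\nu_*=1/m+\|p\|^2$. Then

$$W_t\le13,\qquad\nu\le6\nu_*,\qquad V\le\frac{36Z^3}{m^2}+\frac{18P\delta_s^2}m\le36P^2\Phi_k(s).$$

For a small absolute constant $c_1$, choose

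$$\lambda=\min\Big\{\frac{c_1}{\beta^2P},\ \sqrt{\frac{L\Delta K}{\nu_*\sigma^2T}}\Big\}.$$

By Proposition 2,

$$\lambda\Gamma_0+\lambda^2\Gamma_1\le(\lambda/P+\lambda^2)V\le72c_1\Phi_k(s)/\beta^2 .$$

Hölder's inequality gives $Z^3\le s$, so $\Phi_k(s)\le2/s\le2$.

Keeping $\lambda$ fixed through $\eta_g$, take $\eta_l$ small enough that $\beta^2\eta_l^2K^2L^2\le c_1$ and the last term of $F$ is at most $R_k$. For $c_1$ small, the scheme is stable and Theorem 1(a) applies. It gives

$$\mathcal E\le C\Big(\frac{\beta^2PL\Delta}T+\sigma\sqrt{\frac{\nu_*L\Delta}{KT}}+\kappa^2\Phi_k(s)+R_k\Big)\le C\beta^2R_k .$$

#### Lower bound

Use the quadratic problem with $b=b^*$. Stability gives $A_t\le\frac12$.

**Heterogeneity.** By (4), the $x$-part of the gradient is $\frac\kappa2(u^t-p)$, with $u^t$ as in Lemma 2. Fix $s\ge m$ and take $\Lambda_0=6\lceil3mT/s\rceil$. On each trajectory, Lemma 1 applies if $\Lambda\le\Lambda_0$, and Lemma 2 applies otherwise. Hence

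$$\mathcal E\ge c\min\Big\{L\Delta,\ \frac{sL\Delta}{mT},\ \kappa^2\Phi_m(s)\Big\}\qquad\text{for every }s\ge m.\tag{13}$$

Since $\Lambda\le T$ always holds, Lemma 1 with $\Lambda_0=T$ also gives $\mathcal E\ge L\Delta/(32T)$.

Let $s^*$ be the smallest $s\ge m$ with $sL\Delta/(mT)\ge\kappa^2\Phi_m(s)$. The minimum in (2) is at most $2s^*L\Delta/(mT)$. If $s^*=m$, use $\mathcal E\ge L\Delta/(32T)$. Otherwise use (13) with $s=s^*-1\ge s^*/2$. In both cases,

$$\mathcal E\ge c\min\{L\Delta,\ s^*L\Delta/(mT)\}.$$

**Noise, arbitrary rules.** Assume $\sigma>0$. Let $\Omega$ be the event that all $nKT$ noise vectors use distinct coordinates. Its probability tends to one as $d\to\infty$, and we take it to be at least $\frac12$.

On $\Omega$, the vectors $\zeta_i^t$ are orthogonal and have squared norms at least $\sigma^2/K$. The squared norm $v_t$ of the $y$-part of the gradient therefore satisfies the hypothesis of Lemma 3 with $\epsilon_t=\sigma\|a^t\|/\sqrt K$. Thus, on $\Omega$,

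$$\frac{\sigma^2}K\Big(\sum_{t<t^*}\|a^t\|\Big)^2\le4T\bar v\Big(1+2\sum_{t<t^*}A_t\Big).\tag{14}$$

We have $\|a^t\|\ge A_t/\sqrt m$. If $\Lambda>\Lambda_0$, then (14) gives $\bar v\ge\sigma^2\Lambda_0/(12KmT)$. Otherwise Lemma 1 applies. Taking $\Lambda_0=\max\{1,\sqrt{L\Delta KmT}/\sigma\}$ yields

$$\mathcal E\ge c\min\Big\{L\Delta,\ \sigma\sqrt{\frac{L\Delta}{mKT}}\Big\}.$$

**Noise, unbiased rules.** Here $\lambda\le1$, because $\mathbb EW_t=1$. If $\lambda T<3$, then (5) gives $\mathcal E\ge cL\Delta$. Otherwise $T\ge3$, so $T'\ge T/4$.

Choose $d$ so that $\mathbb P(\Omega^c)\le\lambda\|p\|/4$. Since $\mathbb E\|a^t\|\ge\lambda\|p\|/4$ and $\|a^t\|\le\frac12$, we have $\mathbb E[\|a^t\|\mathbb I(\Omega)]\ge\lambda\|p\|/8$. Take square roots in (14), integrate over $\Omega$, and apply Cauchy–Schwarz. This gives

$$\frac{\sigma^2}K\Big(\frac{T'\lambda\|p\|}8\Big)^2\le4T(1+\lambda T)\,\mathbb E\bar v .$$

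Hence $\mathcal E\ge c\lambda\sigma^2\|p\|^2/K$. Together with (5), this gives $\mathcal E\ge c\,\sigma\|p\|\sqrt{L\Delta/(KT)}$.

Taking the largest of the heterogeneity and noise bounds proves (b). ∎

### B.5 Proof of Corollary 1

(i) Let $Z_*=\sum_ip_i^{2/3}$. We have $\delta_s\le p_s^{1/3}Z_*$ and $p_s^{2/3}\le Z_*/s$, so $\delta_s^2\le Z_*^3/s$. Combined with the bound $\Phi_k(s)\le2/s$ from Section B.4, this gives

$$\Phi_k(s)\le2\min\{1/s,\ Z_*^3/s^2\}.\tag{15}$$

Put $\epsilon=L\Delta/(mT)$. Evaluating (2) at $s=m+\lceil\kappa\epsilon^{-1/2}\rceil$ and at $s=m+\lceil Z_*\kappa^{2/3}\epsilon^{-1/3}\rceil$ gives the two bounds.

(ii) If $\lambda T<1$, use (5). Otherwise (5), (12) and Proposition 1(ii) give

$$\mathcal E\ge c\Big(\frac{L\Delta}{\lambda T}+\frac{\lambda\delta_m^2\kappa^2}m\Big)\ge c\,\delta_m\kappa\sqrt{\frac{L\Delta}{mT}}.$$

∎
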